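# Repeated Stochastic Factorization of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *stochastic-factorization trick* replaces a Markov decision process (MDP) with transition matrices $DK^a$ by one with transition matrices $K^aD$. Kernel-based stochastic factorization applies it once. We ask what it can do when applied any number of times, in either direction. For MDPs with positive transition probabilities we find a complete invariant, the *core*, which is computable by linear algebra. We then determine how small such an MDP can be made. With action set $A$, a core of large dimension $d$, and Doeblin constant $\eta$, repetition always reaches $d^{O(\log|A|/\eta)}$ states, whatever the original size. For two or more actions this exponent is optimal up to a constant factor. An MDP of rank $\rho$ can be reduced to $|A|\rho(\rho+1)$ states, although a single application may need $2^{\Omega(\sqrt\rho)}$. Finally, we show that repetition preserves the value of open-loop control but not the value of feedback.

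## 1 Introduction

Planning in a large Markov decision process often begins by trading it for a smaller one. Any rule for making this trade raises two questions: what does it keep, and how much can it save?

Barreto, Precup, and Pineau (2014) build their algorithm, *kernel-based stochastic factorization* (KBSF), on a particularly simple rule. If the transition matrices factor as $P^a=DK^a$ with stochastic factors, one swaps the factors and works with $K^aD$. The size of the new model is the inner dimension of the factorization. An exact swap therefore cannot go below the nonnegative rank of the $P^a$, which may be far larger than their rank.

The new model, however, is again an MDP, and it has factorizations of its own. One may swap again, or undo a swap along another factorization, perhaps enlarging the model before reducing it. This paper answers both questions for that repeated procedure.

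First, we show that two MDPs with positive transition probabilities are joined by swaps exactly when their cores are isomorphic. The core is obtained by discarding two nilpotent parts of the model, and its definition makes no reference to nonnegativity.

Second, we show that the smallest model that can be reached has, in the worst case,
$$d^{\,\Theta(\log|A|/\eta)}$$
states, where $d$ is the dimension of the core and $\eta$ is the rate at which the process forgets its state. For fixed $\eta$ and $A$, the cost of keeping probabilities nonnegative is thus polynomial in $d$. With a choice of actions, the degree of the polynomial must grow in proportion to $1/\eta$.

Section 2 fixes the notation and Section 3 introduces the core. Section 4 proves that it is a complete invariant, and Section 5 gives the bounds on the number of states. Section 6 discusses the consequences for control and the limits of our results. Section 7 reviews related work, and Section 8 concludes. The more technical lemmas are proved in Appendix A.

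## 2 Background

### 2.1 Markov Decision Processes

Fix a finite action set $A$. An MDP $M$ with $n$ states consists of stochastic matrices $P^a\in\mathbb R^{n\times n}$ and reward columns $r^a\in\mathbb R^n$, for $a\in A$. The discount factor will play no role. Distributions are row vectors, maps act on the right, and $\mathbf 1$ is the column of ones. For a word $w=a_1\cdots a_k$ we write $|w|=k$ and $P^w=P^{a_1}\cdots P^{a_k}$. The letter $c$ denotes absolute constants that may change from line to line, and $\log$ is in base 2.

We call $M$ *positive* if every entry of every $P^a$ is positive. Its *Doeblin constant* is $\eta(M)=\min_a\sum_j\min_i p^a_{ij}$. If $\eta(M)\ge\eta$ with $0<\eta<1$, there are stochastic matrices $\hat P^a$ and distributions $u^a$ such that
$$P^a=(1-\eta)\hat P^a+\eta\mathbf 1u^a. \tag{1}$$

### 2.2 Stochastic Factorization

**Definition 1.** A *swap* $M\to\bar M$ is given by stochastic matrices $D$ and $K^a$ such that, for all $a\in A$,
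$$P^a=DK^a,\qquad r^a=D\bar r^a,\qquad \bar P^a=K^aD.$$
Two MDPs are *equivalent*, $M\sim M'$, if they are joined by finitely many swaps, each taken in either direction.

This is the exact form of the reduction used by Barreto, Precup, and Pineau (2014), with one matrix $D$ for all actions.

Our results concern positive MDPs, and they cover both models of that paper when the kernels are positive. KBSF's model is positive because $D$ is. In the model of kernel-based reinforcement learning (KBRL), action $a$ leads with positive probability to each state of a set $S^a$ and to no other, and the reward is attached to the arrival state. Take as new states the tuples $\sigma\in\prod_aS^a$. Let $D(s,\sigma)=\prod_aP^a(s,\sigma_a)$, let $K^a$ send $\sigma$ to $\sigma_a$, and let $\bar r^a(\sigma)$ be the reward attached to $\sigma_a$. This is a swap to a positive MDP.

## 3 The Core of a Markov Decision Process

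To see what a swap preserves, we temporarily drop nonnegativity. A family of linear maps is *nilpotent* if all its sufficiently long products vanish.

**Definition 2.** A *system* is a finite-dimensional real vector space $X$ with linear maps $T^a$, linear functionals $r^a$, and a nonzero linear functional $e$, the *mass*, satisfying $T^ae=e$. A *morphism* is a linear map $\Phi:X\to X'$ with $T^a\Phi=\Phi T'^a$, $r^a=\Phi r'^a$, and $e=\Phi e'$. It is a *link* if the families induced on its kernel and cokernel are nilpotent.

An MDP is a system with $X=\mathbb R^n$ and $e=\mathbf 1$. The matrix $D$ of a swap is a link: $P^aD=D\bar P^a$, the equation $xD=0$ implies $xP^a=0$, and the rows of $\bar P^a$ lie in the image of $D$.

**Definition 3.** Let $X_+=\bigcap_k\operatorname{span}\{xT^w: x\in X,\ |w|=k\}$. Let $X_-$ consist of the $x\in X_+$ such that $xT^w=0$ for all long $w$, and $xT^wr^a=0$ for all $a$ and all $w$, including the empty word. The *core* is the system induced on $X_+/X_-$.

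In words, we discard what no long history can produce, and then what dies out without affecting a reward. The maps $X_+\to X$ and $X_+\to X_+/X_-$ are links.

**Lemma 1.** *A link induces an isomorphism of cores, and $\operatorname{tr}T^w=\operatorname{tr}T'^w$ for every nonempty word $w$. In particular, equivalent MDPs have isomorphic cores and the same traces.*

*Proof.* Long words map $X'$ into $X\Phi$, so $X'_+=X_+\Phi$. Let $x\in X_+$. The vectors $x$ and $x\Phi$ generate the same rewards. Because the kernel is nilpotent, long words annihilate $x$ if and only if they annihilate $x\Phi$. Hence $x\in X_-$ if and only if $x\Phi\in X'_-$. The traces agree because the kernel and cokernel contribute zero. ∎

## 4 What Repeated Swaps Preserve

We now prove the converse for positive MDPs. We need two ways of recognizing equivalence, both proved in Appendix A.

**Lemma 2.** *Let $M$ be a positive MDP and $L$ a system. If there is an injective link $M\to L$ or a surjective link $L\to M$, then $L$ is isomorphic to a positive MDP equivalent to $M$.*

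**Lemma 3.** *Let $M_s$, $0\le s\le1$, be a continuous path of positive MDPs on a fixed state set. Suppose there are surjective links $\Phi_s:M_s\to L$, continuous in $s$, to a fixed system $L$. Then $M_0\sim M_1$.*

Our strategy is to build a path of MDPs that run part of the time on the states of $M$ and part of the time on those of $M'$. The change of coordinates has negative entries, but it becomes a legitimate transition when combined with many postponed actions. The mechanism that decides when to change must add nothing to the core.

### 4.1 Clocks

A *clock* is a finite Markov chain $G$ on pairs $(i,k)$, called the *node* and the *age*, with two properties. From $(i,k)$ it either moves to $(i,k+1)$ or *renews* at some state $(j,0)$. Moreover, some power of $G$ has identical rows.

**Lemma 4.** *Let $q\ge2$ and $\ell\ge1$, and let $\alpha_1,\dots,\alpha_q>0$ sum to $1$. There is a clock with $q$ nodes, ages below $4q\ell$, and $\det(I-tG)=1-t$, such that for all $i$ and all $k<\ell$*
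$$G\big((i,k),(i,0)\big)=\frac{\alpha_i}{k+1},\qquad G\big((i,k),(i,k+1)\big)=1-\frac{\alpha_i}{k+1}. \tag{2}$$
*Its state set does not depend on $\alpha$, and its entries are rational functions of $\alpha$.*

The proof is in Appendix A. We use clocks to postpone actions. Let $p(\omega)$ denote the age of the clock state $\omega$, or, in a second version, its age modulo $\ell$. Put $Z=\{(\omega,w):|w|=p(\omega)\}$. Given linear maps $V^a$ on a space $X$, define $G[V]^a$ on $X^Z$ as follows. For each $\omega'$, a vector $x$ located at $(\omega,w)$ sends

- $G(\omega,\omega')\,xV^{wa}$ to $(\omega',\emptyset)$ if $p(\omega')=0$;
- $G(\omega,\omega')\,x$ to $(\omega',wa)$ otherwise.

Let $\Phi_V:X^Z\to X$ map $x$ located at $(\omega,w)$ to $xV^w$.

**Lemma 5.** *The map $\Phi_V$ is onto, $G[V]^a\Phi_V=\Phi_VV^a$, and $G[V]$ is nilpotent on the kernel of $\Phi_V$.*

*Proof.* The first two claims follow from the definitions. Let $v$ be a word so long that $|v|>\max p$ and $G^{|v|}=\mathbf 1\pi$. For each $\omega'$ write $v=v'v''$ with $|v''|=p(\omega')$. Under $v$, a vector $x$ at $(\omega,w)$ sends $\pi(\omega')\,xV^wV^{v'}$ to $(\omega',v'')$. This depends only on $xV^w$, so $G[V]^v$ factors through $\Phi_V$. ∎

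### 4.2 Theoretical results

**Proposition 1.** *Two positive MDPs are equivalent if and only if their cores are isomorphic.*

*Proof.* Lemma 1 gives one direction. Let $M$ and $M'$ be positive, with a common core $(T^a,r^a,e)$.

*Step 1: making the systems isomorphic.* Choose coordinates $(y,x,z)$ for $M$ such that $X_+=\{y=0\}$, $X_-=\{y=0,x=0\}$, and the mass is $xe$. The dynamics have the form
$$(y,x,z)\mapsto(yN_1^a,\ \ yB_1^a+xT^a,\ \ yB_2^a+xB_3^a+zN_2^a),$$
with $N_1$ and $N_2$ nilpotent, and the rewards are $yf^a+xr^a$. Do the same for $M'$, using primes.

Define a system $L$ with coordinates $(y,y',x,z,z')$. The variable $x$ moves to $yB_1^a+y'B_1'^a+xT^a$, and the other variables follow their original rules. The mass is $xe$ and the rewards are $yf^a+y'f'^a+xr^a$.

The inclusion of $\{y'=0\}$ in $L$ is a link, and dropping $z'$ is a surjective link from this subsystem to $M$. Two applications of Lemma 2 show that $L$ is isomorphic to a positive MDP equivalent to $M$. The same holds for $M'$. We may therefore assume that
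$$M=(P^a,r^a),\qquad M'=(Q^a,Ur^a),\qquad Q^a=UP^aU^{-1},\qquad U\mathbf 1=\mathbf 1.$$

*Step 2: long words are positive in both coordinate systems.* Suppose that all entries of a stochastic family $R^a$ are at least $\delta>0$. The rows of $R^w$ then have entries at least $\delta$ and lie within $\ell_1$ distance $2(1-\delta)^{|w|}$ of one another. Thus, for any fixed matrix $V$ with $V\mathbf 1=\mathbf 1$,
$$VR^w>0\quad\text{for all sufficiently long }w. \tag{3}$$
Since $P^wU^{-1}=U^{-1}Q^w$, any row $u$ of a long product $P^w$ satisfies $u>0$ and $uU^{-1}>0$. Fix such a $u$. For small $\epsilon>0$ the matrices
$$\hat P^a=\frac{P^a-\epsilon\mathbf 1u}{1-\epsilon},\qquad \hat Q^a=U\hat P^aU^{-1}$$
are positive and stochastic. By (3), there is an $\ell\ge 1$ such that $U\hat P^w$ and $\hat P^wU^{-1}=U^{-1}\hat Q^w$ are positive whenever $|w|>\ell$.

*Step 3: the path.* Let $G_s$ be the clock of Lemma 4 with $q=2$ and $\alpha=(s,1-s)$. Its entries are bounded rational functions of $s$, so they extend continuously to $[0,1]$. The limits satisfy (2) and $\det(I-tG_s)=1-t$, so they are clocks too. Let $p$ be the age.

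Put $U_1=I$ and $U_2=U$. In $G_s[\hat P]$, use the rows of $U_i$ as the basis of every block at node $i$, and call the resulting matrices $\hat C^a$. Apart from the clock probabilities, aging has block $I$, and renewal from node $i$ to node $j$ has block $U_i\hat P^{wa}U_j^{-1}$. For $i=j$ this is $\hat P^{wa}$ or $\hat Q^{wa}$. For $i\ne j$, (2) forces $|wa|>\ell$, and Step 2 applies. Hence $\hat C^a$ is stochastic.

In these bases the map of Lemma 5 is a matrix $\Phi$ with blocks $U_i\hat P^w$, and $\Phi\mathbf 1=\mathbf 1$. There is a positive distribution $\nu$ with $\nu\Phi=u$: give every state the same tiny mass, and make the required correction on the block $((1,0),\emptyset)$, where $\Phi$ is the identity. Define $M_s$ by the rewards $\Phi r^a$ and the transition matrices
$$C^a=(1-\epsilon)\hat C^a+\epsilon\mathbf 1\nu .$$
These are positive and satisfy $C^a\Phi=\Phi P^a$. Vectors in the kernel of $\Phi$ have mass zero, so $C^a$ acts on them as $(1-\epsilon)\hat C^a$. By Lemma 5, $\Phi$ is a surjective link to $M$, and Lemma 3 gives $M_0\sim M_1$. The choice of $\nu$ is immaterial by the same lemma, since the admissible choices form a convex set.

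*Step 4: the endpoints.* In $G_1$ the state $(1,0)$ is absorbing. Since $\det(I-tG_1)=1-t$, the submatrix on the other states is nilpotent, and its graph has no cycles. Also, node 2 renews only at ages $\ell$ or more. We deform $M_1$ in three stages.

1. Transfer linearly the probability of every renewal at $(2,0)$ to renewal at $(1,0)$. No cycles are created outside $(1,0)$, so the chain remains a clock and the construction of Step 3 applies throughout.

2. The matrix $U_2^{-1}$ is now unused. Move $U_2$ linearly from $U$ to $I$, adjusting $\nu$ continuously. The blocks $U_2\hat P^{wa}$ with $|wa|>\ell$ stay positive, and $\Phi$ remains a surjective morphism. Its kernel is nilpotent because long products of the $\hat C^a$ move everything to the block $((1,0),\emptyset)$, where $\Phi$ is injective.

3. Now $\Phi$ is stochastic. Choose positive stochastic matrices $K^a$ with $K^a\Phi=P^a$, building each row as we built $\nu$. Move $C^a$ linearly to $\Phi K^a$. The map $\Phi$ remains a morphism, and the action on its kernel is merely multiplied by a scalar.

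Each stage satisfies the hypotheses of Lemma 3. The final MDP $(\Phi K^a,\Phi r^a)$ swaps to $M$, so $M_1\sim M$. Exchanging the roles of the two nodes, and using $uU^{-1}>0$, gives $M_0\sim M'$. ∎

Proposition 1 makes equivalence easy to test. Cores are computed by Gaussian elimination. The morphisms between two cores are the solutions of a system of linear equations, and a generic solution is invertible if any solution is.

## 5 Reducing a Markov Decision Process

To reduce a positive MDP it now suffices to exhibit a small positive MDP with the same core. Our lower bounds rest on the matrix
$$F_m(x,y)=1+(1-\langle x,y\rangle)^2,\qquad x,y\in\{0,1\}^m.$$
Braun et al. (2015) prove that a nonnegative matrix whose entries are $2$ when $\langle x,y\rangle=0$ and $1$ when $\langle x,y\rangle=1$ has nonnegative rank $2^{\Omega(m)}$. In particular,
$$\operatorname{rank}_+F_m=2^{\Omega(m)}. \tag{4}$$

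### 5.1 Models of low rank

The *rank* of an MDP is the dimension of the span of all rows of all its transition matrices.

**Proposition 2.** *A positive MDP of rank $\rho$ is equivalent to an MDP with at most $|A|\rho(\rho+1)$ states. In contrast, there are positive MDPs of rank at most $\rho$ for which every MDP one swap away has $2^{\Omega(\sqrt\rho)}$ states.*

*Proof.* Let $X$ be the span of the rows of the $P^a$. Let $Y$ be the span of their columns and of the $r^a$. Then $\dim Y\le|A|(\rho+1)$ and $\mathbf 1\in Y$. The conditions
$$x\operatorname{diag}(z)\,y=xy\qquad(x\in X,\ y\in Y)$$
amount to at most $|A|\rho(\rho+1)$ linear equations in $z$, and $z=\mathbf 1$ solves them. By Carathéodory's theorem for cones, some solution $z\ge0$ has at most that many nonzero entries.

On the support of $z$, put $\bar p^a_{ij}=p^a_{ij}z_j$ and keep the original rewards. This is a positive MDP $\bar M$, and $x\mapsto x\operatorname{diag}(z)$ is a morphism $X\to\bar M$. Its kernel is annihilated by every $P^a$, and its image contains the rows of every $\bar P^a$. It is therefore a link, as is the inclusion $X\to M$. Lemma 1 and Proposition 1 give $M\sim\bar M$.

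For the second claim, let every $P^a$ be $F_m$ with its rows normalized. The rank is $O(m^2)$. A swap in either direction factors $P^a$ through the states of the other MDP, so (4) applies. ∎

The reduced model consists of reweighted representative states of the original one, with their original rewards.

### 5.2 The general case

The core may be much smaller than the rank, so we now build an MDP from the core alone. Let $X_0=\{x\in\mathbb R^d:x\mathbf 1=0\}$. We regard maps on $X_0^q$ as $qd\times qd$ matrices that vanish on the orthogonal complement. The next lemma, proved in Appendix A, says that many copies of any map look like a scalar in a suitable basis.

**Lemma 6.** *For $q\ge3$ and $d\ge2$ there is an orthogonal map $O$ of $X_0^q$ such that, for every linear map $B$ of $X_0$, all entries of*
$$O^{-1}(I_q\otimes B)\,O-\frac{\operatorname{tr}B}{d-1}\,\mathrm{id}_{X_0^q}$$
*are at most $c\,d^2\|B\|\sqrt{\log(qd)/q}$ in absolute value.*

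**Proposition 3.** *Let $L$ be a system of dimension $d\ge2$, and let $W^a$ be the restriction of $T^a$ to the vectors of mass zero. Suppose that, for some Euclidean norm, some $\kappa\ge1$, and some $0<\eta\le1/2$, all words satisfy*
$$\|W^w\|\le\kappa(1-\eta)^{|w|},\qquad \operatorname{tr}W^w\ge-(1-\eta)^{|w|}. \tag{5}$$
*Then there is a positive MDP with a surjective link to $L$, Doeblin constant at least $\eta/6$, and at most*
$$(d\kappa/\eta)^{c}\,|A|^{c\log(d\kappa/\eta)/\eta}$$
*states.*

The idea is to postpone actions until their product is too small to threaten positivity. Some short products cannot be avoided, since they carry the traces. We spread these over many nodes and use Lemma 6 to keep little more than their traces.

*Proof.* Identify the vectors of mass zero isometrically with $X_0$. Put $\beta=1-\eta/2$ and $V^a=W^a/\beta$. Since $1-\eta\le\beta^2$,
$$\|V^w\|\le\kappa\beta^{|w|},\qquad -1\le\operatorname{tr}V^w\le d-1. \tag{6}$$
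The last inequality holds because the powers of $V^w$ are bounded.

Take the clock of Lemma 4 with all $\alpha_i=1/q$, and let $p$ be the age modulo $\ell$. We choose $q\ge3$ and $\ell\ge2$ below. The state set is $Z\times\{1,\dots,d\}$. Splitting each block into its constant part and its part in $X_0$ identifies the vectors on this set with $\mathbb R^Z\oplus X_0^Z$, where the first component records the mass of each block.

Define an invertible map $S$ on $X_0^Z$. For each $k<\ell$ and each $w$, it applies $O$ to the $q$ blocks $((i,k),w)$. It multiplies every block of age at least $\ell$ by $\beta^{-\ell/2}$. Put
$$\hat C^a=G[1]^a\oplus S^{-1}G[V]^aS,$$
where $G[1]$ is built from the identity maps of $\mathbb R$. The rows of $\hat C^a$ sum to one. We bound its negative entries according to the type of transition.

*No word is applied.* The two ages are both below $\ell$ or both at least $\ell$. In the first case the clock probability does not depend on the node, by (2). In either case $S$ cancels, and the block is a nonnegative multiple of $I_d$.

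*Renewal from an age $k<\ell$.* Let $J$ be the $d\times d$ matrix with all entries $1/d$, and let $\tau=\operatorname{tr}V^{wa}/(d-1)$. By Lemma 6, the transitions from the blocks $((i,k),w)$ to those of age zero form the matrix
$$\frac1{q(k+1)}\,I_q\otimes\big(J+\tau(I-J)\big),$$
up to an entrywise error of
$$\delta_1=c\,\kappa d^2q^{-3/2}\sqrt{\log(qd)}.$$
The entries of $J+\tau(I-J)$ are $(1+(d-1)\tau)/d$ and $(1-\tau)/d$. Both are nonnegative by (6).

*All other transitions.* These are of three kinds. The step from age $\ell-1$ to age $\ell$ applies a word of length $\ell$ and the factor $\beta^{-\ell/2}$. A step between ages at least $\ell$ applies a word of length $\ell$ and no factor. A renewal from an age at least $\ell$ applies some word and the factor $\beta^{\ell/2}$. By (6), each block of the second summand has norm at most $\delta_2=\kappa\beta^{\ell/2}$. The entries are thus at least $-\delta_2$. All these transitions end in states with an empty word, and there are at most $4q^2d$ such states.

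Let $\nu$ be the average of three uniform distributions: on the $qd$ states of age zero, on the states with an empty word, and on all states. Choose $q$ and then $\ell$ so that
$$\delta_1\le\frac{\eta}{6qd},\qquad \delta_2\le\frac{\eta}{24q^2d}.$$
This is possible with $q\le(d\kappa/\eta)^c$ and $\ell\le c\log(d\kappa/\eta)/\eta$. In $\beta\hat C^a+\frac\eta2\mathbf 1\nu$, the first two parts of $\nu$ cover the negative entries. Every row therefore dominates $\eta/6$ times the uniform distribution on all states.

It remains to account for the vectors of nonzero mass. Fix $x_0$ of mass one in $L$, and put $b^a=x_0T^a-x_0\in X_0$. The map $\Psi=S^{-1}\Phi_V$ is onto, so there are $\hat b^a\in X_0^Z$ with $\hat b^a\Psi=b^a$. For small $\epsilon>0$, the matrices
$$C^a=\beta\hat C^a+\tfrac\eta2\mathbf 1\nu+\epsilon\mathbf 1\hat b^a$$
are positive and stochastic, with Doeblin constant at least $\eta/6$. For $(\mu,h)\in\mathbb R^Z\oplus X_0^Z$ define
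$$(\mu,h)\Phi=(\mu\mathbf 1)\,x_0+\epsilon^{-1}h\Psi.$$
Since $\nu$ is constant on blocks, Lemma 5 gives
$$(\mu,h)C^a\Phi=(\mu\mathbf 1)(x_0+b^a)+\epsilon^{-1}h\Psi W^a=(\mu,h)\Phi T^a.$$
On the kernel of $\Phi$ we have $\mu\mathbf 1=0$ and $h\Psi=0$. There $C^a$ acts as $\beta\hat C^a$, which is nilpotent by Lemma 5 applied to each summand. With rewards $\Phi r^a$, the map $\Phi$ is a surjective link. The number of states is at most $4q^2\ell d\,|A|^\ell$. ∎

We can now state the main result of this section. Let $m^*(M)$ be the least number of states of an MDP equivalent to $M$, positive or not.

**Proposition 4.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let $|A|\ge2$, $0<\eta\le1/12$, and $d\ge(\log|A|/\eta)^{c_3}$. Then*
$$d^{\,c_1\log|A|/\eta}\ \le\ \max_M m^*(M)\ \le\ d^{\,c_2\log|A|/\eta},$$
*where $M$ ranges over the positive MDPs with $\eta(M)\ge\eta$ and a core of dimension at most $d$.*

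*Proof.* We start with the upper bound. A core of dimension one is itself a one-state MDP, so assume the dimension is at least two.

By (1), $P^a$ acts as $(1-\eta)\hat P^a$ on vectors of mass zero, and so contracts their $\ell_1$ norm by the factor $1-\eta$. The same holds for the quotient norm on the mass-zero part of the core. By John's theorem that norm is within a factor $\sqrt d$ of a Euclidean one. This gives the first inequality in (5) with $\kappa=\sqrt d$. For the second, Lemma 1 and (1) give, for nonempty $w$,
$$\operatorname{tr}W^w=\operatorname{tr}P^w-1=(1-\eta)^{|w|}(\operatorname{tr}\hat P^w-1)\ge-(1-\eta)^{|w|}.$$
Proposition 3 yields a positive MDP with the same core. It has $d^{O(\log|A|/\eta)}$ states because $1/\eta\le d$, and it is equivalent to $M$ by Proposition 1.

For the lower bound we hide $F_m$ in the traces. Let $b=\lfloor\log|A|\rfloor$, and give each action $a$ a label $(a(1),\dots,a(b))\in\{0,1\}^b$, using every label. Put
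$$k=\Big\lfloor\frac{\ln d}{48\eta}\Big\rfloor,\qquad m=kb.$$
Words of length $k$ then encode all vectors of $\{0,1\}^m$.

Let $B^a_j$ be the $k\times k$ matrix $\operatorname{diag}(a(j),1,\dots,1)$ followed by the cyclic shift. A walk of length $2k$ around the cycle visits the first position at two times that are $k$ apart. Hence
$$\operatorname{tr}B_j^{a_1\cdots a_{2k}}=\sum_{t=1}^k a_t(j)\,a_{t+k}(j).$$
Let $B^a$ be the direct sum of $B_1^a,\dots,B_b^a$ and the plane rotation by $\pi/(3k)$. It has size $m+2$ and norm at most one. If $v$ and $w$ encode $x$ and $y$, then
$$\operatorname{tr}B^{vw}=\langle x,y\rangle+2\cos(2\pi/3)=\langle x,y\rangle-1.$$

Put $\theta=1-6\eta$, $n_0=\lceil\theta^{-2k}\rceil$, and $W^a=\theta\,I_{n_0}\otimes B^a\otimes B^a$. Consider the system $T^a=1\oplus W^a$, whose mass is the first coordinate, with arbitrary rewards. All traces $\operatorname{tr}W^w$ are nonnegative, so (5) holds with $\kappa=1$ and $6\eta$ in place of $\eta$. Proposition 3 gives a positive MDP $M$ linked to this system, with $\eta(M)\ge\eta$. Since $\theta\ge e^{-12\eta}$, we have $n_0\le2\sqrt d$. The core of $M$ thus has dimension at most $1+2\sqrt d\,(m+2)^2$, which is at most $d$ if $c_3$ is large enough.

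Let $\bar M\sim M$ have $\bar n$ states, and put $\lambda=n_0\theta^{2k}\ge1$. By Lemma 1,
$$\sum_{i,j}\bar P^v(i,j)\,\bar P^w(j,i)=\operatorname{tr}T^{vw}=1+\lambda(1-\langle x,y\rangle)^2.$$
The left side is a nonnegative factorization with $\bar n^2$ terms. Adding the constant $\lambda-1$ turns the right side into $\lambda F_m(x,y)$. By (4),
$$\bar n^2+1\ge2^{\Omega(m)}=d^{\,\Omega(\log|A|/\eta)}. \qquad ∎$$

With one action, the bound of Proposition 3 is polynomial in $d$ and $1/\eta$. The exponential dependence on $1/\eta$ is therefore caused by the choice among actions.

## 6 Discussion

### 6.1 Consequences for control

The core describes what happens when actions are chosen without looking at the state. It says very little about the benefit of looking.

Let $g^*(M)$ be the limit, as $t\to\infty$, of the largest expected reward per step over $t$ steps, maximized over initial states and policies. Define $g_0(M)$ in the same way using only fixed action sequences. Both limits exist by subadditivity.

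**Proposition 5.** *Equivalent MDPs have the same $g_0$. If $M$ is positive and $|A|\ge2$, then*
$$\inf_{\bar M\sim M}g^*(\bar M)=g_0(M),\qquad \sup_{\bar M\sim M}g^*(\bar M)=\infty .$$

*Proof.* Let $v^w$ be the column of expected total rewards of the word $w$. Under a swap, $v^w=D\bar v^w$ and $\bar v^{aw}=\bar r^a+K^av^w$. Thus $g_0$ is invariant, and it is a lower bound for $g^*$ throughout the class.

Next, consider the MDP with states $(x,b)$, $b\in A$, in which action $a$ leads to $(x',a)$ with probability $P^b(x,x')$ and earns $(P^br^a)(x)$. It swaps to $M$, with $D((x,b),x')=P^b(x,x')$ and with $K^a$ appending $a$. Iterating $k$ times gives an equivalent MDP with states $(x,w)$, $|w|=k$, and rewards $(P^wr^a)(x)$.

By (1), these rewards are within some $\epsilon_k\to0$ of a function of $wa$ alone. The reward per step on any trajectory therefore exceeds by at most $2\epsilon_k$ the expected reward per step of playing its actions as a fixed sequence. For this MDP, $g^*\le g_0(M)+2\epsilon_k$.

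Finally, let $D$ attach a fair random sign to each state of $M$, and let $K^a$ drop the sign and apply $P^a$. Add $R$ times the sign to the reward of one action. This is a swap. Playing that action exactly when the sign is positive earns at least $R/2-\max_a\|r^a\|_\infty$ per step, and $R$ is arbitrary. ∎

Exact factorizations alone thus give no guarantee on the optimal value beyond the open-loop bound. This agrees with Proposition 1 of Barreto, Precup, and Pineau (2014), whose error bound keeps a term measuring the randomness of $D$ even when the factorization is exact.

### 6.2 Scope of the results

Positivity cannot simply be dropped from Proposition 1. With zero rewards, the chains
$$\begin{pmatrix}1&0\\ 1/2&1/2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3/4&1/4\\ 1/4&3/4\end{pmatrix}$$
have isomorphic cores. They are not equivalent, because swaps preserve the number of communicating classes that contain a cycle. Indeed, for both $DK$ and $KD$ these classes correspond to the nontrivial strong components of the bipartite graph of $D$ and $K$.

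Our results describe which models can be reached. They do not provide a planning algorithm. We use swaps in both directions, and we do not bound their number or the size of the intermediate models. The rewards produced by Proposition 3 may also be larger than the original ones.

## 7 Previous work

Barreto and Fragoso (2011) studied the properties of a Markov chain that survive one swap, and Barreto, Precup, and Pineau (2014) applied the swap to KBRL. The matrix $D$ is a soft homomorphism in the sense of Sorg and Singh (2009). Later reductions based on low rank or linear maps include those of Zhang and Wang (2018) and Liu and Li (2026). We know of no earlier study of repeated swaps with several actions. The auxiliary models in Sections 2.2 and 6.1 are the usual ones for look-ahead (Merlis, 2024) and delay (Katsikopoulos and Engelbrecht, 2003).

With one action and no rewards, a swap is an elementary *strong shift equivalence* (Williams, 1973). Over the nonnegative integers the natural algebraic invariant is not complete (Kim and Roush, 1999). The work closest to ours is that of Boyle, Kim, and Roush (2013) on positive real matrices. They prove equivalence when a path of positive, shift equivalent matrices is given, and they pose as a problem the statement without that hypothesis. Our Lemma 7 is their path argument. Lemma 2 and Step 1 adapt their Theorem 3.1, and Lemma 3 plays the role of their Connection Theorem.

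Similarly, the one-action form of Proposition 3 belongs to the theory of Boyle and Handelman (1991) on nonzero spectra, for which Laffey (2012) gave a size bound exponential in $d$. Our proofs of Propositions 1–3 include the one-action case, but the contribution claimed here concerns several actions. In that setting one sequence of matrices $D$ must serve a noncommuting family, with no Jordan form and no common stationary distribution. Proposition 4 shows that the size of the answer changes as well.

Several tools are borrowed. The core is a variant of the minimal lattices used for modules over free algebras (see Ara, 2004). Polynomial matrices are a standard device in realization problems (Kim, Ormes, and Roush, 2000). Our clocks truncate the distribution of Sibuya (1979), and Laffey, Loewy, and Šmigoc (2016) studied fractional powers of $\det(I-tP)$ in connection with nonnegative realization. The Carathéodory step follows an idea of Johnson, Laffey, and Loewy (1996). The relation between nonnegative matrix-product representations and nonnegative rank is familiar from tensor networks (De las Cuevas and Netzer, 2020).

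## 8 Conclusion

For positive MDPs, repeated stochastic factorization preserves the core and nothing else. It can reduce a model exponentially further than one factorization can. In the worst case, the smallest model it reaches has $d^{\Theta(\log|A|/\eta)}$ states.

Three questions remain open. How many swaps are needed to reach a small model? How much can be gained using forward swaps only? And which further invariants classify MDPs with zero transition probabilities?

## Appendix A: Proofs

We begin with two auxiliary lemmas.

**Lemma 7.** *Let $U_s$, $0\le s\le 1$, be a continuous path of invertible matrices with $U_s\mathbf 1=\mathbf 1$. If all the MDPs $(U_s^{-1}P^aU_s,\,U_s^{-1}r^a)$ are positive, they are equivalent.*

*Proof.* By connectedness, it suffices to compare a positive $(P^a,r^a)$ with $(U^{-1}P^aU,U^{-1}r^a)$ for $U$ near $I$. Fix a positive stochastic $D$ so close to $I$ that $D^{-1}P^a>0$ for all $a$. For $U$ near $I$, all four factors in
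$$P^a=D\,(D^{-1}P^a),\qquad U^{-1}P^aU=(U^{-1}D)(D^{-1}P^aU)$$
are stochastic. Both MDPs swap to $(D^{-1}P^aD,\,D^{-1}r^a)$. ∎

Identify $\mathbb R^n\times\mathbb R$ with $\mathbb R^{n+1}$ through
$$(x,y)\mapsto(x_1,\dots,x_{n-1},\ x_n/2+y,\ x_n/2-y).$$
Iterating identifies $\mathbb R^n\times\mathbb R^k$ with $\mathbb R^{n+k}$. Given a positive MDP $M$, consider systems on this space with mass $x\mathbf 1$, rewards $xr^a+yf^a$, and dynamics
$$(x,y)\mapsto\big(x(P^a+E^a)+yY^a,\ \ xF^a+yN^a\big). \tag{7}$$

**Lemma 8.** *For each $k$ there is a $\delta>0$, valid for all MDPs near $M$, such that (7) is a positive MDP whenever $E^a,Y^a,F^a,N^a$ have operator norm at most $\delta$. This MDP is equivalent to $M$ if, in addition, $E=0$, $N$ is nilpotent, and either (i) $F=0$, or (ii) $Y=0$ and $f=0$.*

*Proof.* When the four families vanish, each row is a row of $P^a$ with its last entry split into positive parts. Positivity follows by continuity. Choose $\delta$ to work for all smaller $k$ as well.

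Let $k=1$, so that $N=0$. In case (i), the transition matrices are $K^aD$, where $D$ splits the last state evenly and $K^a$ is the transition followed by merging the last two states. We have $DK^a=P^a$, and $D$ carries the new rewards to $r^a$. In case (ii), the last two states have the same rows and rewards. The transition matrices are then $DK^a$, where $D$ merges these states, and $K^aD=P^a$. Either case is a swap.

For general $k$, a nilpotent family is strictly triangular in some orthonormal basis, which we may order and orient as we please. Rotate $y$ to that basis along a path in $SO(k)$. The norms do not change, so Lemma 7 applies. We may thus assume that the last column of each $N^a$ vanishes in case (i), and the last row in case (ii). The argument for $k=1$ removes the last coordinate, and induction finishes the proof. ∎

**Proof of Lemma 2.** For an injective link, choose a complement of its image consisting of vectors of mass zero. For a surjective link, choose a complement of its kernel. This puts $L$ in the form (7) with $E=0$ and $N$ nilpotent, in case (i) or (ii) respectively.

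Make $N$ strictly triangular, and rescale the coordinates of $y$ separately until $\|N^a\|\le\delta$. Then rescale them by a common factor until $Y^a$, or $F^a$, has norm at most $\delta$. Lemma 8 applies. ∎

**Proof of Lemma 3.** It suffices to show that $M_{s'}\sim M_s$ for $s'$ near $s$. Write $\Phi=\Phi_s$, choose a linear map $R$ with $R\Phi=\mathrm{id}$, and put $U=I+(\Phi_{s'}-\Phi)R$. Then $U\Phi=\Phi_{s'}$, $U\mathbf 1=\mathbf 1$, and $U\to I$ as $s'\to s$. By Lemma 7, applied along the segment from $I$ to $U$, we may conjugate $M_{s'}$ by $U$.

We are left with two nearby positive MDPs, with matrices $P^a$ and $Q^a$, that share the link $\Phi$ and hence the rewards. If $\Phi$ is injective, they coincide. Otherwise let the rows of $B$ be a basis of its kernel, and define $N^a$ by $BP^a=N^aB$. Since $N$ is nilpotent, we can choose $B$, independently of $s'$, so that $\|N^a\|\le\delta/2$. The rows of $Q^a-P^a$ lie in the kernel, so $Q^a-P^a=F^aB$, where $F^a\to0$ as $s'\to s$.

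For $0\le\lambda\le1$ consider the dynamics
$$(x,y)\mapsto\Big(x(P^a+\lambda F^aB)+\lambda(1-\lambda)\,yBF^aB,\ \ xF^a+y\big(N^a+(1-\lambda)BF^a\big)\Big),$$
with rewards $xr^a$. This system arises from the one with $\lambda=0$ by the change of variable $x\mapsto x+\lambda yB$, which preserves mass and rewards. For $s'$ near $s$, all these systems are positive MDPs by Lemma 8. They are therefore equivalent by Lemma 7.

At $\lambda=0$ we are in case (ii) of Lemma 8 over $P$, because $N^a+BF^a$ is the nilpotent action of $Q^a$ on the kernel. At $\lambda=1$ we are in case (ii) over $Q$. ∎

**Proof of Lemma 4.** Put $\bar\ell=q(\ell+1)$. For $0<\alpha\le1$ let
$$\varphi_\alpha(t)=\sum_{k=1}^{\bar\ell}\frac\alpha k\prod_{i=1}^{k-1}\Big(1-\frac\alpha i\Big)\,t^k .$$
This is the Taylor polynomial of $1-(1-t)^\alpha$, and its coefficients are nonnegative. Put $\sigma_j=\alpha_1+\dots+\alpha_j$, $f_0=1$, and $f_j=1-\varphi_{\sigma_j}$. Then $f_q=1-t$, and $f_j(1)=\prod_{i\le\bar\ell}(1-\sigma_j/i)>0$ for $j<q$. Since $(1-t)^{\alpha_j}(1-t)^{\sigma_{j-1}}=(1-t)^{\sigma_j}$,
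$$(1-\varphi_{\alpha_j})f_{j-1}=f_j+h_j\qquad(2\le j\le q), \tag{8}$$
where $h_j$ consists of the terms of $\varphi_{\alpha_j}\varphi_{\sigma_{j-1}}$ of degree above $\bar\ell$. In particular, $h_j$ has nonnegative coefficients.

Let $H(t)$ be the $q\times q$ matrix whose nonzero entries are
$$H_{jj}=\varphi_{\alpha_j},\qquad H_{j,j+1}=\frac{f_j(1)}{f_{j-1}(1)}\,t^{\ell+1}\quad(j<q),\qquad H_{j1}=\frac{h_j(t)}{f_{j-1}(1)\,t^{(j-1)(\ell+1)}}\quad(j\ge2).$$
These are polynomials with nonnegative coefficients and degree at most $2\bar\ell\le4q\ell$. All off-diagonal terms have degree above $\ell$. By (8), $H(1)$ is stochastic.

Let $\Delta_j$ be the leading $j\times j$ minor of $I-H(t)$. Among the nodes $1,\dots,j$, the only simple cycles through $j$ are its loop and $1\to2\to\dots\to j\to1$. The latter has weight $h_j$. Hence $\Delta_1=f_1$ and $\Delta_j=(1-\varphi_{\alpha_j})\Delta_{j-1}-h_j$. By (8), $\Delta_j=f_j$, and so $\det(I-H(t))=1-t$.

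Now let a sojourn at node $i$ last $k$ steps and end at node $j$ with probability equal to the coefficient of $t^k$ in $H_{ij}$. Let $G$ be the chain of the node and the age of the current sojourn, restricted to the ages that can occur. Eliminating the states of positive age, on which $G$ is nilpotent, gives
$$\det(I-tG)=\det(I-H(t))=1-t.$$
Thus $1$ is a simple eigenvalue and all other eigenvalues vanish, so a power of $G$ has identical rows.

Sojourns of length at most $\ell$ come only from the diagonal. For $k\le\ell$, a sojourn at node $j$ therefore lasts more than $k$ steps with probability $\prod_{i\le k}(1-\alpha_j/i)$. This gives (2). Finally, the coefficients of $H$ are rational in $\alpha$, and the set of nonzero ones does not depend on $\alpha$. ∎

**Proof of Lemma 6.** Let $n=q(d-1)$, and draw $O$ from the Haar measure on $SO(n)$. Fix $B$, $x$, and $y$ of norm at most one. The function
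$$O\mapsto\langle xO^{-1}(I_q\otimes B)O,\ y\rangle$$
is $2$-Lipschitz in the Hilbert–Schmidt norm. Its mean is $\langle x,y\rangle\operatorname{tr}B/(d-1)$, because for $n\ge3$ only scalars commute with $SO(n)$.

A $\Lambda$-Lipschitz function on $SO(n)$ deviates from its mean by more than $t$ with probability at most $2\exp(-(n-2)t^2/(24\Lambda^2))$ (Meckes, 2019, Theorem 5.17). Take $t=c\sqrt{\log(qd)/q}$. Apply a union bound over the $(d-1)^2$ matrix units $B$ of an orthonormal basis of $X_0$, and over the $(qd)^2$ pairs $x,y$ of standard basis vectors projected onto $X_0^q$. Some $O$ satisfies all these bounds. A general $B$ is a combination of the matrix units with coefficients at most $\|B\|$ in absolute value. ∎

## References

P. Ara. Finitely presented modules over Leavitt algebras. *Journal of Pure and Applied Algebra*, 191, 2004.

A. Barreto and M. Fragoso. Computing the stationary distribution of a finite Markov chain through stochastic factorization. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

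A. Barreto, D. Precup, and J. Pineau. Practical kernel-based reinforcement learning. arXiv:1407.5358, 2014.

M. Boyle and D. Handelman. The spectra of nonnegative matrices via symbolic dynamics. *Annals of Mathematics*, 133, 1991.

M. Boyle, K. H. Kim, and F. W. Roush. Path methods for strong shift equivalence of positive matrices. *Acta Applicandae Mathematicae*, 126, 2013. arXiv:1209.5096.

G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research*, 40, 2015. arXiv:1204.0957.

G. De las Cuevas and T. Netzer. Mixed states in one spatial dimension: decompositions and correspondence with nonnegative matrices. *Journal of Mathematical Physics*, 61, 2020.

C. Johnson, T. Laffey, and R. Loewy. The real and the symmetric nonnegative inverse eigenvalue problems are different. *Proceedings of the AMS*, 124, 1996.

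K. Katsikopoulos and S. Engelbrecht. Markov decision processes with delays and asynchronous cost collection. *IEEE Transactions on Automatic Control*, 48, 2003.

K. H. Kim, N. Ormes, and F. W. Roush. The spectra of nonnegative integer matrices via formal power series. *Journal of the AMS*, 13, 2000.

K. H. Kim and F. W. Roush. The Williams conjecture is false for irreducible subshifts. *Annals of Mathematics*, 149, 1999.

T. Laffey. A constructive version of the Boyle–Handelman theorem on the spectra of nonnegative matrices. *Linear Algebra and its Applications*, 436, 2012. arXiv:1005.0929.

T. Laffey, R. Loewy, and H. Šmigoc. Power series with positive coefficients arising from the characteristic polynomials of positive matrices. *Mathematische Annalen*, 364, 2016.

Y. Liu and S. H. Q. Li. Linear occupancy homomorphisms for discounted Markov decision processes. arXiv:2610.07441, 2026.

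E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

N. Merlis. Reinforcement learning with lookahead information. In *Advances in Neural Information Processing Systems*, 2024.

M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Annals of the Institute of Statistical Mathematics*, 31, 1979.

J. Sorg and S. Singh. Transfer via soft homomorphisms. In *Autonomous Agents and Multiagent Systems*, 2009.

R. F. Williams. Classification of subshifts of finite type. *Annals of Mathematics*, 98, 1973.

A. Zhang and M. Wang. Spectral state compression of Markov processes. arXiv:1802.02920, 2018.
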